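# On nearly minimax predictive density estimation with parametric constraints: one prior for all variances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X\sim\mathcal N_p(\mu,v_xI)$ be observed, and let the density of $Y\sim\mathcal N_p(\mu,v_yI)$ be estimated under Kullback-Leibler (KL) loss, with known variances and with $\mu$ in a closed set $C$. For every star-shaped $C$, hence for every convex set and every cone, we determine the minimax risk up to a universal factor, uniformly in $p$, $v_x$ and $v_y$. The answer involves the minimax quadratic risk and a packing number at two scales. For these sets, a single prior, depending only on $C$, gives predictive densities and posterior means that are minimax up to a universal factor for all variances. For an arbitrary closed set, this holds after a constant inflation of $v_x$ and with an additive term of the order of a one-dimensional risk. For convex $C$, the minimax KL risk lies between $1/6$ and $1$ times the integrated minimax quadratic risk. Finally, for convex $C$ and $p\ge3$, a modified prior improves on the best invariant density throughout $\mathbb R^p$, and is minimax on $C$ up to a universal factor whenever $v_x\le\operatorname{diam}(C)^2$.

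**AMS subject classifications:** Primary 62C20; secondary 62C10, 62F30, 62H12.

**Keywords and phrases:** Predictive density, Kullback-Leibler loss, quadratic loss, minimax risk, convex sets, star-shaped sets, doubling measures, superharmonic priors.

**Contents**

1. Introduction
2. Context and preliminary results
3. A prior for restricted parameter spaces
4. Minimax results
5. Improving on $\hat p_U$
6. Conclusion

Appendix; References

## 1. Introduction

Let $X\sim\mathcal N_p(\mu,v_xI)$ and $Y\sim\mathcal N_p(\mu,v_yI)$ be independent, with known variances. Suppose that $\mu$ belongs to a closed set $C\subset\mathbb R^p$ having at least two points. We write $p(\cdot|\mu,v)$ for the $\mathcal N_p(\mu,vI)$ density and $E_{\mu,v}$ for the corresponding expectation. A predictive density $\hat p$ and a point estimator $\hat\mu$ have the risks
$$\mathcal R_{KL}(\mu,\hat p)=E\log\frac{p(Y|\mu,v_y)}{\hat p(Y|X)},\qquad \mathcal R_Q^v(\mu,\hat\mu)=E_{\mu,v}\|\hat\mu-\mu\|^2 .$$
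The minimax risks on $C$ are
$$\mathcal M_{KL}(v_x,v_y)=\inf_{\hat p}\sup_{\mu\in C}\mathcal R_{KL}(\mu,\hat p),\qquad \mathcal M_Q(v)=\inf_{\hat\mu}\sup_{\mu\in C}\mathcal R_Q^v(\mu,\hat\mu).$$

A prior $\pi$, possibly improper, gives a Bayes predictive density $\hat p_\pi$ and posterior means $\hat\mu_{\pi,v}$. Lebesgue measure gives the best invariant density $\hat p_U$, whose risk is $\frac p2\log(1+v_x/v_y)$. The statistic $W=(v_yX+v_xY)/(v_x+v_y)$ is sufficient, and its variance parameter $v_w$ satisfies $1/v_w=1/v_x+1/v_y$. Put
$$J_\mu(v)=-E_{\mu,v}\log\int\frac{p(Z|\theta,v)}{p(Z|\mu,v)}\,\pi(d\theta).$$
Our starting point is the following representation, due to George, Liang and Xu and to Brown, George and Xu.

**Lemma 1.1.** ([4], Lemma 2; [2], Theorem 1) *If the marginal densities under $\pi$ are finite, then*
$$\mathcal R_{KL}(\mu,\hat p_\pi)=J_\mu(v_w)-J_\mu(v_x)=\frac12\int_{v_w}^{v_x}\mathcal R_Q^v(\mu,\hat\mu_{\pi,v})\,\frac{dv}{v^2}.\tag{1.1}$$

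Fourdrinier, Marchand, Righi and Strawderman [3] applied this link to constrained means. Extending a theorem of Hartigan [6], they showed that the uniform prior on a convex set with non-empty interior improves on $\hat p_U$. They also found minimax densities for small balls and for convex cones with non-empty interior. Their transfer of minimaxity from quadratic to KL loss requires one prior that is least favorable for every $v\in(v_w,v_x)$, which is a severe restriction. Exact asymptotic minimax risks are known for some other sets, notably ellipsoids (Xu and Liang [20]) and sparse vectors (Mukherjee and Johnstone [13]).

Two questions thus arise for a general constraint. How large is the minimax predictive risk? Can a Bayesian come close to it without letting the prior depend on the variances? When $v_x=1/n$ and $v_y=1/m$, the second question asks for one prior that predicts $m$ future observations from $n$ past ones nearly optimally, for all $n$ and $m$.

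General results exist for two limiting forms of the first question. As $v_y\to\infty$, the problem becomes point estimation. There the order of $\mathcal M_Q$ was found by Neykov [14] for convex sets, and by Prasadan and Neykov [16] for star-shaped sets. As $v_x\to\infty$, it becomes the minimax redundancy problem, treated by Haussler and Opper [7], Yang and Barron [21] and Mourtada [12]. By (1.1), however, a predictive risk is a difference of two redundancies, and the orders of these terms do not determine the order of their difference.

For the second question, the uniform prior is not an answer: Neykov ([15], Proposition F.1) gives an ellipsoid on which its posterior mean misses the minimax risk by a factor of order $\sqrt p$. Zhao [22] constructed fixed priors attaining the minimax rate on Sobolev classes. Ghosal, Ghosh and van der Vaart [5] obtained fixed priors with rates governed by global entropy. The sharper rates governed by local entropy are obtained under conditions on ratios of prior masses ([5], [1]). We will show that such conditions can be met at all pairs of scales at once, on every closed set.

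Section 2 relates the two minimax risks to packing numbers. In Section 3 we construct the prior from the stationary laws of jump processes on $C$, and we bound its risks. Section 4 contains the minimax results. Theorem 4.1 covers all closed sets, at the cost of a variance inflation and an additive term. Theorem 4.2 answers both questions, up to universal factors, for star-shaped sets. Theorem 4.3 shows that on a convex set the link (1.1) holds between the minimax risks themselves, within a factor 6, with no common least favorable prior. In Section 5 we combine near minimaxity with domination of $\hat p_U$, for convex $C$, $p\geq3$ and $v_x\le\operatorname{diam}(C)^2$. One technical proof is deferred to the Appendix.

## 2. Context and preliminary results

Throughout, $c$ denotes a positive universal constant whose value may change. It never depends on $p$, $C$ or the variances. We write $B(x,r)$ for a closed ball and set
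$$\Delta=\operatorname{diam}(C)\in(0,\infty],\qquad \rho(v)=\mathcal M_Q(v)^{1/2},\qquad A=10^5 .$$
Without arguments, $\mathcal M_{KL}$ means $\mathcal M_{KL}(v_x,v_y)$.

For a finitely supported probability $\lambda$ on $C$, let $b_\lambda(v)$ be its quadratic Bayes risk, which is nondecreasing in $v$. The minimax theorem ([10], [18]) applies to both of our problems. Indeed the model is dominated, and the losses are convex and extend to lower semicontinuous functions on compact action spaces. For KL loss one uses the sub-probability measures with the vague topology. With (1.1), this gives
$$\mathcal M_Q(v)=\sup_\lambda b_\lambda(v),\qquad \mathcal M_{KL}=\sup_\lambda\frac12\int_{v_w}^{v_x}b_\lambda(v)\frac{dv}{v^2}.\tag{2.1}$$
We define the integrated minimax quadratic risk by
$$\mathcal I=\frac12\int_{v_w}^{v_x}\mathcal M_Q(v)\frac{dv}{v^2}.$$

**Lemma 2.1.** *The risk $\mathcal M_{KL}$ is nondecreasing in $v_x$ and is at most $\mathcal I$. For $0<u\le v_x$,*
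$$2\mathcal M_{KL}\ge \mathcal M_Q(u)\min\Big\{\frac1{v_y},\ \frac1u-\frac1{v_x}\Big\}.\tag{2.2}$$
*In particular, $2\mathcal M_{KL}\ge\mathcal M_Q(v_w)/v_y$.*

*Proof.* The integral in (2.1) equals $\int_{1/v_x}^{1/v_x+1/v_y}b_\lambda(1/t)\,dt$. The integrand is nonincreasing, is at most $\mathcal M_Q(1/t)$, and is at least $b_\lambda(u)$ for $t\le1/u$. $\square$

Call a set $r$-separated if its points are at mutual distances greater than $r$. Let $N(R,r)$ be the largest cardinality of an $r$-separated subset of $C$ contained in some ball of radius $R$. Then $N(R,r)\le(1+2R/r)^p$. Since a maximal $s$-separated set gives a covering by balls of radius $s$, we also have
$$N(R,r)\le N(R,s)\,N(s,r)\qquad(R,s,r>0).\tag{2.3}$$

**Lemma 2.2.**

*(a) If $R\ge r\ge9\rho(v)$, then $\log N(R,r)\le6R^2/v$.*

*(b) If $C$ is connected, then either $\Delta\le9\rho(v)$ or $v\le702\,\mathcal M_Q(v)$.*

*Proof.* Let $s>16\rho(v)$. Let $\mu$ be uniform on $n\ge2$ points of $C$ that are $s/2$-separated and lie in a ball of radius $s$, and let $Z|\mu\sim\mathcal N_p(\mu,vI)$. The mutual information $I(\mu;Z)$ is at most $s^2/(2v)$.

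Some estimator has maximum risk at most $s^2/256$. Rounding it to the nearest of the $n$ points gives an error probability at most $1/16$. By Fano's inequality, the conditional entropy of $\mu$ given $Z$ is at most $0.24+\frac1{16}\log n\le\frac12\log n$. Hence $\log N(s,s/2)\le s^2/v$.

Now let $k\ge1$ be the smallest integer with $2^kr\ge R$. Then $2^kr\le2R$, and (2.3) gives
$$\log N(R,r)\le\sum_{j=1}^k4^jr^2/v\le6R^2/v .$$

For (b), suppose that $\Delta>9\rho(v)$. Connectedness provides two points whose distance lies in $(9\rho(v),18\rho(v)]$. Part (a) with $R=r=9\rho(v)$ then gives $\log2\le486\,\mathcal M_Q(v)/v$. $\square$

The next lower bound uses Hellinger affinities in the manner of Haussler and Opper [7].

**Lemma 2.3.** *If $R>0$ and $r\ge9\rho(Av_w)$, then*
$$\log N(R,r)\le\mathcal M_{KL}+\frac{R^2}{2v_x}+\log2 .$$

*Proof.* Let $\mu$ be uniform on a set $S$ attaining $N(R,r)$. Its KL Bayes risk is $I(\mu;W)-I(\mu;X)$, and $I(\mu;X)\le R^2/(2v_x)$. It therefore suffices to show that the conditional entropy of $\mu$ given $W$ is at most $\log2$.

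Compare the posterior with the probability on $S$ proportional to $p(W|\theta,v_w)^{1/2}$. By the inequalities of Gibbs and Jensen, the conditional entropy is at most
$$E\log\sum_{\theta\in S}\Big(\frac{p(W|\theta,v_w)}{p(W|\mu,v_w)}\Big)^{1/2}\le\max_{\mu\in S}\log\sum_{\theta\in S}e^{-\|\theta-\mu\|^2/(8v_w)} .$$
For a given $\mu$, list the distances $\|\theta-\mu\|$ as $0=s_1<s_2\le s_3\le\cdots$. For $j\ge2$, Lemma 2.2(a) at variance $Av_w$ gives $\log j\le6s_j^2/(Av_w)$. The last sum is thus at most $\sum_{j\ge1}j^{-A/48}\le2$. $\square$

Finally, $C$ is *star-shaped* if there is a point $\mu_0$ such that $\mu_0+t(C-\mu_0)\subset C$ for $0\le t\le1$. For convex sets, this inclusion underlies the second proof of Theorem 3.1 in [3]. A star-shaped set is connected, and rescaling shows that
$$N(R,r)\le N(tR,tr)\quad(0<t\le1),\qquad \mathcal M_Q(v)/v\ \text{ is nonincreasing in }v.\tag{2.4}$$

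## 3. A prior for restricted parameter spaces

### 3.1. Construction of the prior

Vol'berg and Konyagin [19] proved that a compact set with $N(R,r)\le K(R/r)^s$ carries, for each $t>s$, a measure whose ratios of ball masses are at most $K'(R/r)^t$. Luukkainen and Saksman [11] removed compactness. A single exponent is too crude here, because the effective dimension of $C$ may vary greatly with the scale. We need a measure that follows the whole function $N$, with a universal constant.

**Theorem 3.1.** *Every closed set $C$ carries a nonzero, locally finite measure $\pi$ such that, for all $\mu\in C$ and $0<r\le R$,*
$$\pi(B(\mu,R))\le1028\,\frac Rr\,N(4R,r/8)\,\pi(B(\mu,r)).\tag{3.1}$$

*Proof.* Suppose first that $C$ is finite. For $x\in C$ and integers $l\le k$, choose a maximal $2^l$-separated subset $S_{kl}(x)$ of $C\cap B(x,2^k)$. Consider the Markov chain on $C$ with generator
$$\mathcal Gf(x)=\sum_{k\in\mathbb Z}\sum_{l\le k}\frac{2^{l/2-k}}{|S_{kl}(x)|}\sum_{y\in S_{kl}(x)}\big(f(y)-f(x)\big).$$
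The jumps with index $k$ have total rate at most $4\cdot2^{-k/2}$, and they leave $x$ fixed when $2^k$ is small. So this is a finite chain with finite rates, and it has a stationary law $\pi$.

Fix $\mu\in C$ and $r\le R$, and take $f(x)=(1-\|x-\mu\|/r)_+$. On $B(\mu,r)$ we have
$$\mathcal Gf\ge-4\sum_k2^{-k/2}\min(1,2^k/r)\ge-32\,r^{-1/2}.$$
Outside this ball, every term of $\mathcal Gf$ is nonnegative.

Choose $k,l$ with $R\le2^k<2R$ and $r/4<2^l\le r/2$. If $x\in B(\mu,R)\setminus B(\mu,r)$, then by maximality $S_{kl}(x)$ has a point within $r/2$ of $\mu$, where $f\ge1/2$. For such $x$, therefore,
$$\mathcal Gf(x)\ge\frac{r^{1/2}}{8R\,N(2R,r/4)} .$$
Since $\int\mathcal Gf\,d\pi=0$, we obtain
$$\pi(B(\mu,R))\le257\,\frac Rr\,N(2R,r/4)\,\pi(B(\mu,r)).\tag{3.2}$$

In general, take increasing finite sets $C_n\subset C$ with dense union, and fix $x_0\in C_1$. The corresponding measures $\pi_n$ satisfy (3.2) for $\mu\in C_n$, with the packing numbers of $C$. By (3.2), we can normalize them so that $\pi_n(B(x_0,1))=1$, and their masses on each ball are then bounded. A subsequence converges vaguely to a measure $\pi$ on $C$ with $\pi(B(x_0,1))\ge1$.

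Given $\mu\in C$, choose $\mu'\in\bigcup C_n$ within $r/2$ of $\mu$. Along the subsequence,
$$\pi(B(\mu,R))\le\liminf\pi_n(B(\mu',2R)),\qquad \limsup\pi_n(B(\mu',r/2))\le\pi(B(\mu,r)).$$
Applying (3.2) with the radii $2R$ and $r/2$ proves (3.1). $\square$

From now on $\pi$ denotes this prior. It gives positive mass to every ball centered in $C$. It has polynomial growth, so its marginals are finite. When $C$ is bounded, it can be normalized to a probability.

### 3.2. Risks of the Bayes procedures

Define the nondecreasing functions
$$s_v=72\,\big(\mathcal M_Q(Av)+Av\big)^{1/2},\qquad r_v=\min(s_v,\Delta).$$
Let $r=s_v$ and $d=r^2/v$, so that $d\ge5184A$ and $r/8\ge9\rho(Av)$. For $k\ge0$, Lemma 2.2(a) gives $\log N(2^{k+2}r,r/8)\le96\cdot4^kd/A$. Moreover $\log(1028\cdot2^k)\le4^kd/A$. Hence, for $\mu\in C$,
$$\max\Big\{N(2^kr,r),\ \frac{\pi(B(\mu,2^kr))}{\pi(B(\mu,r))}\Big\}\le e^{4^kd/1000}.\tag{3.3}$$
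We combine this with the classical decomposition into shells ([9], [5], [1]).

**Lemma 3.1.** *For all $\mu\in C$ and $v>0$,*
$$\mathcal R_Q^v(\mu,\hat\mu_{\pi,v})\le65\,r_v^2,\qquad \big|J_\mu(v)+\log\pi(B(\mu,r_v))\big|\le\frac{r_v^2}{2v}.$$

*Proof.* Translate and rescale so that $\mu=0$ and $v=1$. Write $r=r_v$ and $d=r^2$, and normalize $\pi$ so that $\pi(B(0,r))=1$. With $Z\sim\mathcal N_p(0,I)$, put
$$L(T)=\int_Te^{\langle\theta,Z\rangle-\|\theta\|^2/2}\,\pi(d\theta),\qquad L=L(C).$$
Restricting the integral to $B(0,r)$ and using Jensen's inequality gives
$$J_0(1)=-E\log L\le d/2,\qquad EL^{-1/2}\le e^{3d/8}.\tag{3.4}$$
If $r=\Delta$, then $C\subset B(0,r)$. In this case $E\log L\le\log EL=0$ and $\|\hat\mu_{\pi,1}\|\le r$, which proves the lemma. We may thus assume that $r=s_v$.

For a set $T$ and a positive function $g$, the Cauchy-Schwarz inequality gives
$$\big(EL(T)^{1/2}\big)^2\le Eg(Z)\int_TE_{\theta,1}[1/g]\,\pi(d\theta).\tag{3.5}$$
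Suppose that $\langle e,\theta\rangle\ge s>0$ on $T$ for a unit vector $e$. Taking $g(z)=e^{s\langle e,z\rangle/2}$, we get $EL(T)^{1/2}\le\pi(T)^{1/2}e^{-s^2/8}$.

For $k\ge2$, let $S_k=\{\theta\in C:2^{k-1}r<\|\theta\|\le2^kr\}$. This set is covered by at most $N(2^kr,r)$ balls of radius $r$ centered in $S_k$. Each of them lies in a half-space of the above form with $s=2^{k-2}r$. By (3.3) and the subadditivity of the square root,
$$EL(S_k)^{1/2}\le\exp\Big\{4^kd\Big(\frac3{2000}-\frac1{128}\Big)\Big\}\le e^{-4^kd/200}.$$
Also $EL(B(0,2r))^{1/2}\le e^{d/500}$. Summing gives $EL^{1/2}\le e^{d/4}$, and hence $E\log L\le d/2$. This proves the bound on $J$.

The posterior probability of a set $T$ is $L(T)/L\le1$, so that
$$E\,\frac{L(T)}L\le E\Big(\frac{L(T)}L\Big)^{1/4}\le\big(EL(T)^{1/2}\,EL^{-1/2}\big)^{1/2}.\tag{3.6}$$
For $T=S_k$ and $k\ge4$, this is at most $e^{3d/16-4^kd/400}\le e^{-4^kd/600}$. By Jensen's inequality for the posterior, the risk is then at most
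$$64r^2+\sum_{k\ge4}4^kr^2e^{-4^kd/600}\le65r^2 .\qquad\square$$

Write $r_x,r_w$ for the values of $r_v$ at $v_x,v_w$, and set
$$d_x=r_x^2/v_x,\qquad d_w=r_w^2/v_w,\qquad \bar{\mathcal R}=\sup_{\mu\in C}\mathcal R_{KL}(\mu,\hat p_\pi).$$
Put $N_*=N(4r_x,r_w/8)$ if $r_w<\Delta$, and $N_*=1$ otherwise.

**Corollary 3.1.** *For every closed $C$,*
$$\bar{\mathcal R}\le33\,r_x^2/v_y,\tag{3.7}$$
$$\bar{\mathcal R}\le\mathcal M_{KL}+\tfrac12\log(1+v_x/v_y)+10(d_x+d_w).\tag{3.8}$$
*If $C$ is connected, then also*
$$\bar{\mathcal R}\le2\log N_*+d_x+d_w\le2\mathcal M_{KL}+17(d_x+d_w).\tag{3.9}$$

*Proof.* The integral in (1.1) and Lemma 3.1 give (3.7). The other expression in (1.1) gives
$$\mathcal R_{KL}(\mu,\hat p_\pi)\le\log\frac{\pi(B(\mu,r_x))}{\pi(B(\mu,r_w))}+\frac{d_x+d_w}2 .$$
If $r_w=\Delta$, the logarithm vanishes and the remaining claims follow. Otherwise $d_w\ge5184A$, and Theorem 3.1 and Lemma 2.3 yield
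$$\bar{\mathcal R}\le\log N_*+\log(r_x/r_w)+d_x+d_w,\qquad \log N_*\le\mathcal M_{KL}+8d_x+d_w .$$
Since $v_x/v_w=1+v_x/v_y$ and $d_w\ge1$, we have $\log(r_x/r_w)\le\frac12\log(1+v_x/v_y)+d_x$. This proves (3.8).

If $C$ is connected, the distance from a fixed point of $C$ takes every value in $[0,r_x/2)$. Points at distances $0,r_w/4,2r_w/4,\dots$ from it are $r_w/8$-separated. Hence $N_*\ge r_x/r_w$, and (3.9) follows. $\square$

## 4. Minimax results

### 4.1. When the mean is restricted to a closed set

**Theorem 4.1.** *Let $C$ be closed. For all $v,v_x,v_y>0$, the prior $\pi$ of Theorem 3.1 satisfies*
$$\sup_{\mu\in C}\mathcal R_Q^v(\mu,\hat\mu_{\pi,v})\le c\,\mathcal M_Q(cv)+cv,$$
$$\sup_{\mu\in C}\mathcal R_{KL}(\mu,\hat p_\pi)\le c\,\mathcal M_{KL}(cv_x,v_y)+c\log(1+v_x/v_y).$$
*If $C$ is connected, the last term in each inequality may be omitted.*

*Proof.* Let $\iota=0$ if $C$ is connected, and $\iota=1$ otherwise. The definition of $r_v$ and Lemma 2.2(b) at variance $Av$ give
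$$r_v^2\le c\,\mathcal M_Q(Av)+c\,\iota\,v .\tag{4.1}$$
The first claim now follows from Lemma 3.1.

Put $\mathcal M'=\mathcal M_{KL}(2Av_x,v_y)$, which is at least $\mathcal M_{KL}$. For $v\le v_x$, inequality (2.2), applied to $\mathcal M'$ with $u=Av$, gives $\mathcal M_Q(Av)\le4A\max(v,v_y)\mathcal M'$. Thus
$$r_v^2\le c\max(v,v_y)\,\mathcal M'+c\,\iota\,v .$$

If $v_y\ge v_x$, then (3.7) gives $\bar{\mathcal R}\le c\mathcal M'+c\iota v_x/v_y$, and $v_x/v_y\le2\log(1+v_x/v_y)$.

If $v_y<v_x$, then $v_y\le2v_w$, so $d_x+d_w\le c(\mathcal M'+\iota)$. Since now $\log(1+v_x/v_y)\ge\log2$, we conclude by (3.8), or by (3.9) when $C$ is connected. $\square$

### 4.2. When the mean is restricted to a star-shaped set

Here the variance need not be inflated, and the order of the minimax risk is given by
$$H=\frac{\mathcal M_Q(v_w)}{v_y}+\log N\big(\rho(v_x),\,9\rho(v_w)\big).$$
The second term counts the means that $X$ leaves plausible but that $X$ and $Y$ together can tell apart.

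**Theorem 4.2.** *Let $C$ be closed and star-shaped. For all $v,v_x,v_y>0$, the prior $\pi$ of Theorem 3.1 satisfies*

*(a)* $\displaystyle\sup_{\mu\in C}\mathcal R_Q^v(\mu,\hat\mu_{\pi,v})\le c\,\mathcal M_Q(v)$;

*(b)* $\displaystyle H/c\le\mathcal M_{KL}\le\sup_{\mu\in C}\mathcal R_{KL}(\mu,\hat p_\pi)\le cH$;

*(c)* $\displaystyle\sup_{\mu\in C}\mathcal R_{KL}(\mu,\hat p_\pi)\le\mathcal M_{KL}+\tfrac12\log(1+v_x/v_y)+c\,\mathcal M_Q(v_w)/v_y$.

*Proof.* By (4.1) and (2.4), we have $r_v\le c\rho(v)$. This gives (a). Write $\rho_x=\rho(v_x)$, $\rho_w=\rho(v_w)$ and $D=\rho_w^2/v_w$. By (2.4), $\rho_x^2/v_x\le D$.

We first prove the upper bounds. If $v_y\ge v_x$, then $v_x\le2v_w$, and (3.7) gives $\bar{\mathcal R}\le c\rho_w^2/v_y$. This suffices for both (b) and (c).

If $v_y<v_x$, then $D\le2\rho_w^2/v_y$ and $d_x+d_w\le cD$, so (c) follows from (3.8). Choose a universal $\kappa\ge1$ with $4r_x\le\kappa\rho_x$. When $r_w<\Delta$, we have $r_w/8\ge9\rho_w$. By (2.3), (2.4) and Lemma 2.2(a),
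$$N_*\le N(\kappa\rho_x,9\kappa\rho_w)\,N(9\kappa\rho_w,9\rho_w)\le N(\rho_x,9\rho_w)\,e^{486\kappa^2D}.$$
This bound is trivial when $r_w=\Delta$. Now (3.9) gives $\bar{\mathcal R}\le cH$.

For the lower bound, Lemma 2.1 handles the first term of $H$. We may therefore suppose that $N(\rho_x,9\rho_w)>1$. Then $\Delta>9\rho_w$, so $D\ge1/702$ by Lemma 2.2(b). Also $2\rho_x>9\rho_w$, so $v_x>20v_w$ by (2.4). It follows that $v_y\le2v_w$, and hence that $D\le4\mathcal M_{KL}$. Lemmas 2.3 and 2.2(a), together with (2.3) and (2.4), give
$$\begin{aligned}\log N(\rho_x,9\rho_w)&\le\log N\big(\rho_x,9\rho(Av_w)\big)+\log N\big(9\rho(Av_w),9\rho_w\big)\\&\le\mathcal M_{KL}+D/2+\log2+486AD\ \le\ c\,\mathcal M_{KL}.\qquad\square\end{aligned}$$

**Remark 4.1.** In (c), the minimax risk has coefficient one, and the logarithmic term is the cost of a single unrestricted coordinate. If $C$ is a cone, the last term is at most $c\,\mathcal M_Q(1)$, however large $v_x/v_y$ may be.

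### 4.3. When the mean is restricted to a convex set

Convexity allows us to add independent priors that are nearly least favorable at different variances. This replaces the common least favorable prior required in [3].

**Theorem 4.3.** *Let $C$ be closed and convex. For all $v_x,v_y>0$,*
$$\frac16\,\mathcal I\le\mathcal M_{KL}\le\mathcal I,\qquad\text{where }\ \mathcal I=\frac12\int_{v_w}^{v_x}\mathcal M_Q(v)\frac{dv}{v^2}.$$

*Proof.* The upper bound is in Lemma 2.1. Put $D(v)=\mathcal M_Q(v)/v$, which is nonincreasing, and $q=\min(4,v_x/v_w)$. Lemma 2.1 gives $2\mathcal M_{KL}\ge D(v_w)(1-1/q)$. Therefore
$$\frac12\int_{v_w}^{qv_w}D(v)\frac{dv}v\le\frac{\log q}{1-1/q}\,\mathcal M_{KL}\le\frac43(\log4)\,\mathcal M_{KL}.\tag{4.2}$$
This finishes the proof if $v_x\le4v_w$.

Otherwise, set $u_k=4^kv_w$, and let $n$ be the largest integer with $u_{2n-1}<v_x$. Fix $\epsilon>0$ and $\mu_0\in C$. For $1\le k\le n$, choose independent $\mu_k\sim\lambda_k$, where $b_{\lambda_k}(u_{2k-1})\ge(1-\epsilon)\mathcal M_Q(u_{2k-1})$. By convexity, the law $\lambda$ of
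$$\mu=2^{-n}\mu_0+\sum_{k=1}^n2^{-k}\mu_k$$
is carried by $C$.

Revealing all the $\mu_j$ with $j\ne k$ can only lower the Bayes risk. It reduces the problem at variance $v$ to estimating $2^{-k}\mu_k$ from an observation of $\mu_k$ with variance $4^kv$. Hence, for $v\ge u_{k-1}$,
$$b_\lambda(v)\ge4^{-k}b_{\lambda_k}(4^kv)\ge(1-\epsilon)\,u_{k-1}D(u_{2k-1}).$$
We integrate this over $[u_{k-1},u_k]\subset[v_w,v_x]$ in (2.1), sum over $k$, and let $\epsilon\to0$. The result is
$$2\mathcal M_{KL}\ge\frac34\sum_{k=1}^nD(u_{2k-1}).$$
The intervals $[u_{2k-1},u_{2k+1}]$ cover $[4v_w,v_x]$, so
$$\frac12\int_{4v_w}^{v_x}D(v)\frac{dv}v\le(\log4)\sum_{k=1}^nD(u_{2k-1})\le\frac83(\log4)\,\mathcal M_{KL}.$$
Adding (4.2) gives $\mathcal I\le4(\log4)\mathcal M_{KL}\le6\mathcal M_{KL}$. $\square$

In the examples, $\asymp$ means equality up to universal factors. The quadratic rates used are classical (see [8]).

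**Example 4.1.** For a ball of radius $m$, we have $\mathcal M_Q(v)\asymp m^2pv/(m^2+pv)$. For every radius and all variances, Theorem 4.3 gives
$$\mathcal M_{KL}\asymp p\log\frac{p+m^2/v_w}{p+m^2/v_x}.$$

**Example 4.2.** Let $C$ consist of the vectors with at most $s$ nonzero coordinates, where $1\le s\le p$. Then $\mathcal M_Q(v)=v\mathcal M_Q(1)\asymp vs\log(ep/s)$, and
$$(R/r)^s\le N(R,r)\le\binom ps(1+2R/r)^s .$$
The second term of $H$ vanishes for $v_x\le v_y$. Theorem 4.2 therefore gives, for all $p,s,v_x,v_y$,
$$\mathcal M_{KL}\asymp\frac{v_x}{v_x+v_y}\,s\log\frac{ep}s+s\log\Big(1+\frac{v_x}{v_y}\Big).$$
The first term has the order found in [13] for a fixed variance ratio. In contrast, $\mathcal I\asymp s\log(ep/s)\log(1+v_x/v_y)$. Thus $\mathcal I/\mathcal M_{KL}$ is unbounded over star-shaped sets, and Theorem 4.3 does not extend to them with any constant.

## 5. Improving on $\hat p_U$

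The prior $\pi$ comes with no guarantee of domination. Following the superharmonic priors of Stein [17] and of George, Liang and Xu [4], we consider for $p\ge3$ the prior density
$$\tilde\pi(\mu)=\int_C\|\mu-z\|^{2-p}\,\pi(dz).\tag{5.1}$$
The resulting improvement on $\hat p_U$ holds even when the constraint is false.

**Theorem 5.1.** *Let $p\ge3$, and let $C$ be closed and convex. There is a superharmonic prior $\tilde\pi$, depending only on $C$, with the following properties.*

*(a) For all variances, $\hat p_{\tilde\pi}$ dominates $\hat p_U$, and $\hat\mu_{\tilde\pi,v}$ dominates the unbiased estimator, on the whole of $\mathbb R^p$.*

*(b) For $v\le\Delta^2$, $v_x\le\Delta^2$ and $v_y>0$,*
$$\sup_{\mu\in C}\mathcal R_Q^v(\mu,\hat\mu_{\tilde\pi,v})\le c\,\mathcal M_Q(v),\qquad \sup_{\mu\in C}\mathcal R_{KL}(\mu,\hat p_{\tilde\pi})\le c\,\mathcal M_{KL}.$$

*Proof.* Suppose that $s_v^2\le pv/200$ for some $v$. Then we use (5.1), which has finite marginals by Lemma A.1. If there is no such $v$, we take $\tilde\pi(\mu)=\|\mu\|^{2-p}$. In both cases the marginals have negative Laplacian. Stein's risk formula [17] gives $\mathcal R_Q^v(\mu,\hat\mu_{\tilde\pi,v})<pv$ for all $\mu$ and $v$. Together with (1.1), this proves (a).

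For any $v$, either $pv<200s_v^2$ or Lemma A.1 applies. The quadratic risk on $C$ is therefore always at most $cs_v^2$. If $v\le\Delta^2$, Lemma 2.2(b) and (2.4) give $s_v^2\le c\,\mathcal M_Q(v)$, which proves the first inequality in (b). By (1.1), the KL risk on $C$ is then at most $c\,\mathcal I$, and Theorem 4.3 completes the proof. $\square$

## 6. Conclusion

On a closed star-shaped set, the minimax predictive risk is determined up to a universal factor by the minimax quadratic risk and one packing number. A single prior attains this order for all past and future sample sizes. On a closed convex set, the parallel between estimation and prediction developed in [4], [2] and [3] holds for the minimax risks within a factor 6. Sparse means show that it can fail without convexity.

Apart from this factor 6, the universal constants produced by our proofs are very large, and we have not tried to reduce them. The results do not recover the exact asymptotic constants known for special sets. The prior is obtained by a limiting argument, and we make no claim that it can be computed efficiently.

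## Appendix

**Lemma A.1.** *Let $C$ be closed and star-shaped, and suppose that $s_v^2\le pv/200$. Then the prior (5.1) has finite marginals, and $\mathcal R_Q^v(\mu,\hat\mu_{\tilde\pi,v})\le c\,s_v^2$ for all $\mu\in C$.*

*Proof.* As in Lemma 3.1, take $\mu=0$ and $v=1$. Put $r=s_v$ and $d=r^2$, and normalize $\pi$ so that $\pi(B(0,r))=1$. Thus $5184A\le d\le p/200$.

By (2.4) and Lemma 2.2(a), $N(2s,s)\le N(r/4,r/8)\le e^{d/A}$ for $s\ge r/8$. Then (2.3) and (3.1) give $\pi(B(0,2^kr))\le e^{(2k+5)d/A}\le2^{kd}$ for $k\ge1$. Consequently
$$\pi(B(0,s))\le(2s/r)^d\qquad(s\ge r).\tag{A.1}$$
Since $d<p-2$, the integral $\int(1+\|z\|)^{2-p}\pi(dz)$ is finite. Hence so are the marginals.

Up to a constant, (5.1) is the mixture of the laws $\mathcal N_p(z,\tau I)$ with respect to
$$\Pi(dz,d\tau)=\pi(dz)\,d\tau/t,\qquad \tau>0,\quad t=(d/p)^{1/2}.$$
Let $Z\sim\mathcal N_p(0,I)$, and let $E^Z$ denote posterior expectation. The estimator is $E^Z[(z+\tau Z)/(1+\tau)]$. With $f(z,\tau)=\|z\|^2+p\min(\tau,1)^2$, its squared norm is at most
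$$4E^Zf+2(\|Z\|^2-2p)_+ .$$
The last term has expectation at most $1$, because $(y-p)_+\le y^2/(4p)$ and $\|Z\|^2$ has variance $2p$. It remains to prove that $E\,E^Zf\le cd$.

Put $\ell_{z,\tau}=p(Z|z,1+\tau)/p(Z|0,1)$ and $L(T)=\int_T\ell_{z,\tau}\,d\Pi$, and let $L$ be the integral over the whole space. Inequalities (3.5) and (3.6) hold for this mixture as well. Define
$$T_k=\{\|z\|\le2^kr,\ \tau\le\min(1,2^kt)\}.$$
Then $\Pi(T_0)=1$, and $\Pi(T_k)\le e^{4^kd/900}$ by (3.3). On $T_0$, a Gaussian integration gives
$$E\ell_{z,\tau}^{-1/2}=\Big(\frac{(1+\tau)^{3/2}}{1+3\tau/2}\Big)^{p/2}e^{3\|z\|^2/(8+12\tau)}\le e^{3p\tau^2/16+3\|z\|^2/8}\le e^d .$$
Jensen's inequality yields $EL^{-1/2}\le e^d$.

*The region $\tau\le1$.* For $k\ge2$, we cover $T_k\setminus T_{k-1}$ by subsets of $T_k$ of two kinds.

- There are at most $e^{4^kd/1000}$ sets on each of which $\langle e,z\rangle\ge s=2^{k-2}r$ for some unit vector $e$. With $g(x)=e^{s\langle e,x\rangle/3}$, we have $Eg\cdot E_{z,1+\tau}[1/g]\le e^{-s^2/6}$ on such a set.
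- If $s'=2^{k-1}t<1$, there is one further set, on which $\tau>s'$. With $g(x)=e^{s'\|x\|^2/8}$, the same product is at most $(1+s'^2/8)^{-p/2}\le e^{-ps'^2/18}$.

Both bounds are at most $e^{-4^kd/96}$. By (3.5), we get $EL(T_k\setminus T_{k-1})^{1/2}\le e^{-4^kd/300}$. For $k\ge5$, inequality (3.6) then bounds the expected posterior probability of $T_k\setminus T_{k-1}$ by $e^{-4^kd/1000}$. Since $f\le2\cdot4^kd$ on $T_k$, this region contributes at most $513d$.

*The region $\tau>1$.* Put $L'=\int_{\tau>1}f^4\ell_{z,\tau}\,d\Pi$. By the inequalities of Hölder and Cauchy-Schwarz, this region contributes at most
$$E(L'/L)^{1/4}\le\big(EL'^{1/2}\big)^{1/2}e^{d/2}.$$
Apply (3.5) to the measure $f^4\,d\Pi$, with $g(x)=e^{\|x\|^2/8}$, and substitute $w=5+\tau$. This gives
$$\big(EL'^{1/2}\big)^2\le\frac1t\int_6^\infty\Big(\frac{3w}{16}\Big)^{-p/2}\int(p+\|z\|^2)^4e^{-\|z\|^2/(2w)}\,\pi(dz)\,dw .$$
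For $w\ge6$, we have $3w/16\ge w^{1/16}$ and $(p+\|z\|^2)^4\le(16pw)^4e^{\|z\|^2/(4w)}$. Moreover, by (A.1),
$$\int e^{-\|z\|^2/(4w)}\pi(dz)\le1+(16w/d)^{d/2}\,\Gamma(1+d/2)\le w^{2d}.$$
Since $p\ge200d>10^{11}$, it follows that
$$\big(EL'^{1/2}\big)^2\le\sqrt p\,(16p)^4\int_6^\infty w^{2d+4-p/32}\,dw\le e^{-p/30}.$$
The contribution of this region is therefore at most $e^{-p/120+d/2}\le1$. $\square$
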